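# COPS AND INVISIBLE ROBBERS: FAST CAPTURE CAN REQUIRE $n^{1-o(1)}$ COPS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the *Cops and Robber* game in which the robber sees the cops, while the cops, who may randomize, do not see the robber. Invisibility does not change the number of cops needed for eventual capture, and this number is known to be $O(n^{3/4}\log n)$ on connected graphs with $n$ vertices. We show that no bound of the form $n^{1-\varepsilon}$ holds when capture must take polynomial, or even quasi-polynomial, expected time. For expected time $n^A$ or $2^{\log^A n}$, with $A\ge4$ fixed, the worst-case number of cops is $n2^{-(\log n)^{1/2+o(1)}}$. The lower bound holds on graphs where a single cop catches a visible robber. More generally, for $3\log\log n\le\lambda\le(\log n)^{1/3}$, the worst-case number of cops needed for expected time $2^{2^\lambda}$ is $n2^{-\lambda^{1/2+o(1)}\sqrt{\log n}}$. Finally, for every sufficiently small fixed $\varepsilon>0$, the worst-case expected capture time with $n^{1-\varepsilon}$ cops lies between $2^{2^{\Omega(\sqrt{\varepsilon\log n})}}$ and $2^{n^{O(\varepsilon^2)}}$.

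## 1. INTRODUCTION

In the *Cops and Robber* (CR) game of Nowakowski and Winkler [12] and Quilliot [13], a team of cops and a robber move alternately on a connected graph $G$ with $n$ vertices, in full view of each other. The *cop number* $c(G)$ is the size of the smallest team that can force a capture. Meyniel conjectured that $c(G)=O(\sqrt n)$ (see [4]), which would be best possible. For many years the best bound was
$$c(G)\le n\,2^{-(1-o(1))\sqrt{\log n}},\tag{1}$$
due to Lu and Peng [11] and Scott and Sudakov [14]; see also Frieze, Krivelevich and Loh [5]. Recently Erde [3] proved that $c(G)=O(n^{3/4}\log n)$, and Geneson [6] independently obtained essentially the same bound. This settled the *weak Meyniel conjecture*, which asked for any bound of the form $O(n^{1-\varepsilon})$.

This paper concerns the game with an *invisible* adversarial robber (CiR), in the form studied by Kehagias, Mitsche and Prałat [9, 10]; see [7, 8] for earlier work on randomized pursuit with restricted visibility. If the cops may randomize, then $c(G)$ of them still capture the robber in finite expected time, because they can guess his moves. The price is paid in time. The general upper bound of [9, Lemma 5.2] is exponential in the visible capture time, and Isler and Karnad [8] showed that a single cop can indeed suffer an exponential slowdown.

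Our question is *how many cops are needed to avoid this slowdown*. Scott and Sudakov [14] observed that the strategy behind (1) catches an invisible robber in polynomial expected time if the diameter is small. For general graphs their observation gives only finite expected time. In the other direction, we are not aware of an earlier lower bound beyond the $\Omega(\sqrt n)$ that comes from the cop number itself.

We show that (1), although far from the truth for a visible robber, is essentially the truth for an invisible one who must be caught quickly. Let $b(n,\tau)$ be the least number of cops that achieve expected capture time at most $\tau$ on every connected graph with $n$ vertices. We prove that, for large $n$ and $3\log\log n\le\lambda\le\log n$,
$$n\,2^{-O\left(\sqrt{\lambda\log\lambda\,\log n}+\lambda^2\right)}\ \le\ b\left(n,2^{2^\lambda}\right)\ \le\ n\,2^{-\Omega\left(\sqrt{\lambda\log n}\right)}.\tag{2}$$
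For $\lambda\le(\log n)^{1/3}$ the two exponents differ by a factor $O(\sqrt{\log\lambda})$. For quasi-polynomial time this factor is $O(\sqrt{\log\log\log n})$. For larger $\lambda$ a wider gap remains.

The lower bound in (2) is our main result. It shows that the weak Meyniel conjecture has no polynomial-time analogue for CiR, even on graphs with $c(G)=1$. The upper bound shows how additional time allows the cops to beat (1).

We use several known ideas. Replacing observations by guesses appears in [8, 9, 14]. Lemma 4.4 is a variant of the Hall-type argument of [5, 11, 14]; what is new in Section 4 is the way in which many such arguments are nested, using few observations. The robber of Section 3 organizes his coordinates like a binary counter, a device borrowed from Bentley and Saxe [2]. His timetable was designed with the cops of [3] in mind, who walk backwards along the robber's likely route.

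Section 2 fixes the notation and records two standard lemmas. The lower bound is proved in Section 3 and the upper bounds in Section 4. Section 5 combines them, and Section 6 lists open problems.

## 2. PRELIMINARIES

All graphs are finite, simple and undirected. We use the following notation and conventions.

1. Logarithms are binary, and $L=\log n$. We write $B(x,r)$ and $B(A,r)$ for the sets of vertices within distance $r$ of a vertex $x$ and of a set $A$.
2. Player C controls $k$ cops and player R controls the robber. Their positions at the end of turn $t$ are $X_t$ and $Y_t$.
3. In turn $0$, first C and then R chooses a position. In every later turn, first each cop and then the robber either crosses an edge or stays in place. The *capture time* $T$ is the first turn during which a cop and the robber share a vertex.
4. R sees all the moves made so far, while C learns nothing before capture. Both may randomize. A strategy $\sigma_C$ of C is therefore a probability distribution on *trajectories* $(X_t)_{t\ge0}$.
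5. We put $ct_i^k(G)=\inf_{\sigma_C}\sup_{\sigma_R}E(T\mid\sigma_R,\sigma_C)$. For $k=c(G)$ this is the invisible capture time $ct_i(G)$ of [9].
6. We let $b(G,\tau)$ be the least $k$ with $ct_i^k(G)\le\tau$, and $b(n,\tau)$ the maximum of $b(G,\tau)$ over connected graphs with $n$ vertices. Clearly $b(G,\tau)\ge c(G)$.

The first lemma is the usual ball-growing decomposition (see, e.g., [1]).

**Lemma 2.1.** *Let $s\ge1$. Every graph $G$ with $n$ vertices has a set $S$ of at most $n/s$ vertices such that each component of $G-S$ has diameter at most $2sL$.*

*Proof.* In the remaining graph, pick a vertex $v$ and the least $r$ with $|B(v,r+1)|\le(1+1/s)|B(v,r)|$. Since $(1+1/s)^s\ge2$, we have $r\le sL$. Add $B(v,r+1)\setminus B(v,r)$ to $S$, delete $B(v,r+1)$, and repeat. $\square$

**Lemma 2.2.** *Let $n\ge2$ and $1\le\Gamma\le n$. Given at most $n^L$ subsets of a set of size at most $n$, each with at least $\Gamma$ elements, some set of size at most $2nL^2/\Gamma$ meets all of them.*

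*Proof.* Choose $\lceil nL^2/\Gamma\rceil$ elements independently and uniformly. Each subset is missed with probability at most $e^{-L^2}<n^{-L}$. $\square$

## 3. THE NUMBER OF COPS CAN BE ALMOST LINEAR

This section is devoted to the following result.

**Theorem 3.1.** *There is an absolute constant $C_0$ such that, for every $n\ge16$ and $\lambda\ge\log\log n$, some graph $G$ with $n$ vertices and $c(G)=1$ satisfies*
$$b\left(G,2^{2^\lambda}\right)\ \ge\ n\,2^{-C_0\left(\sqrt{\lambda\log\lambda\,\log n}+\lambda^2\right)}.$$

Fix integers $K\ge1$, $P\ge2$ and $w\ge1$ with $KP\le2^P$, and put
$$M=KP,\quad Q=2^P,\quad \rho=K(2+\lceil\log P\rceil),\quad \ell_j=4^{(\rho+1)j+1}Q,\quad N=\ell_P,\quad Z=KP\log P+P^2.$$
Note that $\log N=O(Z)$. All implicit constants in this section are absolute.

The *spider* consists of $w$ paths of length $N$, called *legs*, joined at a common end, the *center*. The *height* of a vertex is its distance from the center. We work in the strong product of $M$ spiders. Thus a player has $M$ *coordinates*, and in one move each coordinate may take one step in its spider.

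Here is the idea. A coordinate that rests in a random leg protects the robber until the cops guess the leg. A coordinate that moves outwards at full speed protects him from every cop who is behind it, whatever that cop knows. So when the cops guess well, the robber sends all his resting coordinates outwards. He then brings them back a few at a time and hides them again. The cops will need about $Q$ lucky guesses to disrupt this recovery. The main difficulty is to recover using very few height vectors, so that the graph has not many more than $w^M$ vertices.

### 3.1. The schedule

At every moment each coordinate of the robber is in one of four states. A *resting* coordinate stays at height 2. A *running* or *fleeing* coordinate moves one step outwards in every turn. All other coordinates are *loose*.

Each coordinate also belongs either to the *pool* or to one *job*. A job has a *level* in $\{0,\dots,P-1\}$, and there is at most one job on each level. A loose coordinate in a job walks to the center and waits there, except as described in (S4). A turn is *calm* unless it belongs to an *emergency*, as defined in (S2). Initially all coordinates are resting in the pool.

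**(S1) The pool.** During an emergency, the coordinates in the pool wait at the center. In calm turns, each loose coordinate of the pool walks two steps from the center along a uniformly random leg, and becomes resting on arrival.

**(S2) Alarms.** In a calm turn $a$, after the cops have moved, R may raise an *alarm*. The resting coordinates then step to height 3 and become fleeing. The others move as usual, but pool coordinates arriving at height 2 remain loose.

At the end of the turn, after any other event due at that time, let $j$ be the lowest level without a job. If there is no such level, R *fails*. Otherwise the pool and all jobs below level $j$ are emptied into a new job on level $j$. Those lower jobs are cancelled, and all coordinates keep their states. The *origin* $\sigma$ of the new job is the least multiple of $\ell_j$ with $\sigma\ge a$. The turns $a+1,\dots,\sigma+4^{K+1}\ell_j$ form an emergency.

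**(S3) Rounds.** The job has $\rho$ *rounds*, each treating a (possibly empty) *batch* of its members. The batch of round $r$ becomes loose at the end of turn $\sigma+4^r\ell_j$, the *turning time* of the round. The *landing time* of the round is $\sigma+3\cdot4^r\ell_j$. The job ends at its last landing time.

**(S4) Relaunching rounds, $r\le K$.** The members of the job are listed by increasing index and cut into consecutive batches of size $P$, the last nonempty one possibly smaller. After its landing time, a nonempty batch makes *attempts*. In an attempt, each of its coordinates walks two steps from the center along a uniformly random leg. R then either *accepts* the batch, whose coordinates become running, or walks it back to the center and tries again. After $Q$ rejected attempts of one batch, R *fails*.

**(S5) Releasing rounds, $r>K$.** If the job has $x$ members at the turning time, the batch consists of the $\lceil x/K\rceil$ members of smallest index. At the landing time the batch leaves the job and joins the pool.

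All random legs are chosen independently. After a failure the robber stays where he is. A *block* is the set of those coordinates of an accepted batch that have been running ever since its acceptance. A block disappears when it becomes empty.

The rules for raising alarms and accepting batches are given in Subsection 3.3. The next two lemmas hold for arbitrary decisions.

**Lemma 3.2.** *Until R fails, the following hold.*

1. *A job on level $j$ lasts fewer than $\ell_{j+1}$ turns and ends with no members. Its members have height at most $\ell_{j+1}$, and each batch is at the center at its landing time.*
2. *At the end of an emergency no coordinate is resting or fleeing. From then until the next job is created, each member of a job is either running or in the batch of a releasing round, and it was last accepted by that job.*
3. *There are at most $F=2K+2P$ blocks.*
4. *At most $9P$ coordinates are loose.*

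*Proof.* (1) The job lasts fewer than $(1+3\cdot4^\rho)\ell_j\le\ell_{j+1}-\ell_j$ turns. By induction on $j$, its members have height at most $\ell_j$ when it is created, and hence at most $\ell_{j+1}$ throughout. At the turning time of round $r$ they have height at most $(2+4^r)\ell_j\le2\cdot4^r\ell_j$, so the batch reaches the center in time.

Since $(1-1/K)^K\le1/2$, at most $M/P=K$ members remain after $K\lceil\log P\rceil$ releasing rounds. The last $K$ rounds remove them.

(2) The attempts of a batch take at most $4Q\le\ell_j$ turns, so they end before the next turning time. Hence every member of the new job has been accepted by the end of the emergency. All fleeing coordinates belonged to this job, and no coordinate starts resting during an emergency. Older jobs completed their relaunching rounds in earlier emergencies.

(3) In a calm turn, all blocks of a job except possibly the first and the last have exactly $P$ coordinates. So there are at most $K+2P$ blocks. An emergency creates at most $K$ more.

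(4) Let $x_j$ be the size of the job on level $j$ just after the last alarm. Then $\sum_j\lceil x_j/K\rceil\le M/K+P=2P$. There are four kinds of loose coordinates.

- *Batches of releasing rounds that have not landed.* There is at most one such batch per job, giving at most $2P$ coordinates.
- *Loose coordinates in the pool.* These landed after the last alarm. A batch from level $j$ can be delayed only by the emergency of a job on a lower level, which lasts at most $\ell_j$ turns. It is therefore resting before the next landing of its job, unless an alarm intervenes. Again there are at most $2P$ coordinates.
- *Coordinates that were already loose when the job of the current emergency absorbed them, and have not yet been accepted.* At that time they were of the first two kinds, so there are at most $4P$ of them.
- *The batch of the current relaunching round.* It has at most $P$ coordinates. $\square$

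### 3.2. The graph

The vector of the robber's $M$ heights depends only on the alarm times and on the outcomes of the attempts. Let $\mathcal H_0$ be the set of all height vectors that can occur before a failure, under arbitrary decisions. This set does not depend on $w$.

**Lemma 3.3.** $|\mathcal H_0|\le2^{O(Z)}$.

*Proof.* Consider the end of turn $t$. If there is no job, all heights are at most 2, which gives at most $3^M$ vectors. Otherwise the last alarm occurred in a turn $a$ with $0\le t-a\le N$.

Call a job *relevant* if it was created by this alarm or existed immediately before that creation. There is at most one relevant job on each level $j$. Its origin is a multiple of $\ell_j$ within distance $\ell_{j+1}$ of $a$. So, once $t-a$ and $a\bmod N$ are given, each level has at most $2\cdot4^{\rho+1}+2$ possibilities: either it has no relevant job, or we specify the origin relative to $t$. In total there are at most
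$$(N+1)^2\left(2\cdot4^{\rho+1}+2\right)^P=2^{O(Z)}$$
possibilities. Fix one of them.

*Mark* the time $a$, all turning times of the relevant jobs, and all times at which these jobs could accept a batch. The marked times are now known relative to $t$. Their number is at most $1+P\rho(Q+1)=2^{O(P)}$, because $\rho\le3M\le3Q$.

Label each coordinate as follows. A running coordinate gets the level of the job that accepted it; this job is relevant by Lemma 3.2(2). A fleeing coordinate gets the label "fleeing". Any other coordinate gets its height if this is at most 2, and the label "descending" otherwise. There are at most $(P+5)^M=2^{O(Z)}$ labelings. It remains to specify three kinds of heights.

- A fleeing coordinate has height $3+t-a$.
- Sort the running coordinates by label and then by index. The blocks are consecutive segments of this list, so there are at most $2^M$ ways to specify them. A block accepted at the marked time $t'$ has height $2+t-t'$.
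- A descending coordinate has been walking to the center since some turning time. Before that it moved outwards, starting at an acceptance or at an alarm. Both times are marked. Indeed, the members of jobs at time $a$ are described by Lemma 3.2(2), and all later events belong to relevant jobs. These two times determine the height.

By Lemma 3.2 we must choose at most $F+18P$ marked times, which can be done in $2^{O(P(K+P))}=2^{O(Z)}$ ways. $\square$

For a vertex $y$ of the product and an integer $r\ge0$, let $y\wedge r$ be obtained by lowering every coordinate of height greater than $r$ to height $r$, within its leg. We use the same notation for height vectors. Put
$$\mathcal H=\{h\wedge r:\ h\in\mathcal H_0,\ 0\le r\le N\},$$
so that $|\mathcal H|\le2^{O(Z)}$. Let $G_0$ be the subgraph of the product induced by the vertices whose height vector lies in $\mathcal H$. It has at most $|\mathcal H|w^M$ vertices, including the vertex $o$ with all coordinates at the center. Let $G$ be obtained from $G_0$ by attaching any number of leaves to $o$.

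**Lemma 3.4.** *The graph $G$ is connected and $c(G)=1$.*

*Proof.* If $y,y'\in V(G_0)$ are equal or adjacent, then so are $y\wedge r$ and $y'\wedge(r+1)$. Taking $y=y'$ shows that $G$ is connected. A cop who sees the robber starts at $o$ and moves to $Y_{t-1}\wedge t$ in turn $t$, treating a robber on an added leaf as being at $o$. By turn $N$ he has either captured the robber or trapped him on a leaf. $\square$

### 3.3. The robber's decisions

Suppose that there are $k$ cops. R treats a cop on an added leaf as being at $o$.

Consider a coordinate of the robber that is not loose, and let $h\ge2$ be its height. A cop *shadows* this coordinate if his own corresponding coordinate is in the same leg, at height at least $h-1$. We need three facts.

- **(F1)** A cop who fails to shadow some non-loose coordinate is at distance at least 2 from the robber.
- **(F2)** Suppose that a non-loose coordinate moves outwards in turn $t$. A cop who shadows it at the end of turn $t$ also shadowed it at the end of turn $t-1$.
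- **(F3)** For a given position of the cop and a given height, at most one choice of the leg makes the coordinate shadowed.

Let $m(c,A)$ be the number of coordinates in $A$ that are shadowed by cop $c$. By (F3), if the legs of the coordinates in $A$ are uniform, mutually independent and independent of the cop's position, then
$$E\left(w^{m(c,A)}\right)\le2^{|A|}.\tag{3}$$

Let $U$ be the set of resting and fleeing coordinates. Put $\eta=2^{-P}/(8M)$ and $\beta=2^{M+2}N$, and define
$$\Psi=\sum_c\prod_{A}\left(1+\eta w^{m(c,A)}\right),\qquad
\Psi^*=\sum_c w^{m(c,U)}\prod_{A}\left(1+\eta w^{m(c,A)}\right).$$
The sums are over the cops and the products over the current blocks. Both quantities are evaluated at the ends of turns. R decides as follows.

1. He chooses the initial legs so that $\Psi^*\le2^Mk$. This is possible by (3).
2. In a calm turn, he raises an alarm exactly when the turn would otherwise end with $\Psi^*>\beta k$.
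3. He accepts a batch exactly when making it a block increases $\Psi$ by at most $k/M$ and $\Psi^*$ by at most $\beta k/M$.

**Lemma 3.5.** *Until R fails, $\Psi\le2k$ and $\Psi^*\le2\beta k$. If moreover*
$$2\beta k<\eta^Fw^{M-9P},\tag{4}$$
*then the robber is not captured before R fails.*

*Proof.* Order the current blocks by their acceptance times. Then
$$\Psi=k+\sum_A\Delta_A,\qquad\text{where}\qquad\Delta_A=\sum_c\eta w^{m(c,A)}\prod_{A'\text{ older than }A}\left(1+\eta w^{m(c,A')}\right).$$
When $A$ was accepted, $\Delta_A$ was at most $k/M$. It has not increased since, by (F2) and because blocks only lose coordinates. There are at most $M$ blocks, so $\Psi\le2k$.

At the end of an emergency $U$ is empty, so $\Psi^*=\Psi\le\beta k$. We also have $\Psi^*\le\beta k$ after turn 0 and after each calm turn without an alarm. In a turn with an alarm, all non-loose coordinates move outwards and no loose coordinate changes state. Hence $\Psi^*$ does not increase in that turn, and it is at most $\beta k$ when the emergency starts.

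During the emergency, all non-loose coordinates keep moving outwards. Expand $\Psi^*$ over the newly accepted blocks, as above. The term involving only $U$ and the old blocks stays at most $\beta k$, and each new block contributes at most $\beta k/M$. Thus $\Psi^*\le2\beta k$.

By Lemma 3.2, a cop who shadows every non-loose coordinate contributes at least $\eta^Fw^{M-9P}$ to $\Psi^*$. Under (4) there is no such cop. By (F1), every turn ends with all cops at distance at least 2 from the robber, so no capture occurs. $\square$

**Lemma 3.6.** *For every fixed trajectory of the cops, R fails during the first $t$ turns with probability at most $3t\,2^{-Q}$.*

*Proof.* Condition on everything that happened before some attempt. The legs of this attempt are the only random choices made until it is judged. By (3) and Lemma 3.5, the expected increases of $\Psi$ and $\Psi^*$ are at most $\eta2^P\cdot2k=k/(4M)$ and $\beta k/(4M)$. By Markov's inequality, the attempt is rejected with probability at most $1/2$. So a given batch causes a failure with probability at most $2^{-Q}$.

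Next, condition on everything up to the end of an emergency. Call the calm period that follows *short* if an alarm is raised in one of its first $N$ turns. Imagine running the schedule for $N$ turns with alarms suppressed. In each of these turns, the set $U$, the blocks, and the numbers $m(c,A)$ for the blocks are already determined. The legs of the coordinates in $U$ are independent and uniform, since they are all chosen after the emergency. By (3), $E(\Psi^*)\le2^M\cdot2k$ in each turn. Hence the period is short with probability at most $N2^{M+1}/\beta=1/2$.

Now consider the counter $\sum2^j$, where the sum is over the levels that have a job. It starts at 0, increases by exactly one when a job is created, and increases at no other time. It returns to 0 during any calm period that is not short, because jobs last fewer than $N$ turns. An alarm causes a failure only when the counter equals $Q-1$. So if the $i$-th alarm causes a failure, then $i\ge Q$ and the calm periods following alarms $i-Q+1,\dots,i-1$ were all short. This has probability at most $2^{-(Q-1)}$.

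In $t$ turns there are at most $t$ alarms, and at most $t$ batches start their attempts. The union bound completes the proof. $\square$

*Proof of Theorem 3.1.* Suppose that (4) holds. Apply Lemmas 3.5 and 3.6 with $t=2^{Q-3}$. Against every trajectory, and hence against every strategy of C, the robber survives $t$ turns with probability at least $5/8$. Therefore
$$ct_i^k(G)>2^{Q-4}.\tag{5}$$

Now take
$$P=\lceil\lambda\rceil+2,\qquad K=\left\lceil\sqrt{L/(P\log P)}\right\rceil.$$
Since $2^P\ge4L$, we have $KP\le P+\sqrt{LP}\le2^P$, as required. Moreover $Q-4\ge2^\lambda$ and $Z=O(\sqrt{\lambda\log\lambda\cdot L}+\lambda^2)$.

If $n<|\mathcal H|$, then the claimed bound is at most 1 for large enough $C_0$, and a path will do. Otherwise let $w=\lfloor(n/|\mathcal H|)^{1/M}\rfloor$, and add leaves so that $G$ has exactly $n$ vertices. We have
$$w^M\ge\frac{n}{2^M|\mathcal H|}\ge n2^{-O(Z)},\qquad w^P\le2^{L/K}\le2^{Z},\qquad \beta\eta^{-F}\le2^{O(Z)}.$$
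So (4) holds for all $k\le n2^{-C_1Z}$, where $C_1$ is an absolute constant. The theorem follows from (5) and Lemma 3.4. $\square$

**Remark.** One cop catches a visible robber on this graph within $N+1$ turns. This is $n^{o(1)}$ whenever $\lambda=o(\sqrt{\log n})$.

## 4. UPPER BOUNDS FOR GENERAL GRAPHS

We prove two upper bounds. The first is the observation of Scott and Sudakov [14], with the restriction on the diameter removed. The second shows what the cops gain from more time.

**Theorem 4.1.** *For sufficiently large $n$,*
$$b(n,3n^3)\le n\,2^{-\sqrt{\log n}}(\log n)^{O(1)}.$$

**Theorem 4.2.** *There is an absolute constant $c_0>0$ such that, for sufficiently large $n$ and $3\log\log n\le\lambda\le\log n$,*
$$b\left(n,2^{2^\lambda}\right)\le n\,2^{-c_0\sqrt{\lambda\log n}}.$$

### 4.1. Strategies with few glimpses

We first allow C to take *glimpses*: at the end of a turn $t$ of his choice, he is told $Y_t$. Strategies with glimpses are deterministic, and the time of a glimpse may depend on the earlier answers.

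**Lemma 4.3.** *Let $s\ge1$. Suppose that, on every connected graph $H$ with $n/s<|V(H)|\le n$ and diameter at most $2sL$, $k$ cops can force a capture within $n$ turns using at most $q$ glimpses. Then*
$$b(n,3n^{q+1})\le n/s+\max\{k,n/s\}.$$

*Proof.* Given a connected graph $G$ with $n$ vertices, place a stationary cop on each vertex of the set $S$ from Lemma 2.1. One glimpse identifies the component $H$ of $G-S$ to which the robber is confined. If $|V(H)|\le n/s$, the remaining cops occupy all of $H$. Otherwise they walk to their initial positions in $H$ and play the assumed strategy. From any position of the remaining cops, this takes at most $3n$ turns and $q+1$ glimpses.

Cops without glimpses run this procedure in consecutive trials of $3n$ turns. They replace each glimpse by a fresh, uniformly random vertex, and they stand still if the procedure prescribes no move. Given the past, each guess is correct with probability $1/n$. So each trial ends in capture with conditional probability at least $n^{-q-1}$. $\square$

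### 4.2. Concentrating the cops

A map $f:V(H)\to V(H)$ has *reach* $r$ if $dist(v,f(v))\le r$ for all $v$. It *concentrates by $\Gamma$* on a set $A$ if every vertex of $A$ has at least $\Gamma$ preimages. Walks are allowed to stay in place.

**Lemma 4.4.** *Let $\Gamma\ge1$, $u\ge0$, $0\le t_1<\dots<t_m$ and $r_0,\dots,r_m\ge u$ be integers with*
$$t_1+u\le r_0,\qquad t_{i+1}-t_i+2u\le r_i\quad(1\le i<m).$$
*For every vertex $x$ there are maps $f_1,\dots,f_m$, where $f_i$ has reach $r_i$, such that every walk $y_0=x,y_1,y_2,\dots$ satisfies at least one of the following.*

1. *For some $i$, the map $f_i$ concentrates by $\Gamma$ on $B(y_{t_i},u)$.*
2. $|B(y_{t_m},r_m-u)|\le\Gamma^m|B(x,r_0)|$.

*Proof.* Let $A_1=B(x,r_0)$. Given $A_i$, take a maximal (possibly empty) subset $A_i'\subseteq A_i$ with $|B(A_i',r_i)|\le\Gamma|A_i'|$, and put $A_{i+1}=B(A_i',r_i)$. Thus $|A_{m+1}|\le\Gamma^m|A_1|$.

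By maximality, every $A\subseteq A_i\setminus A_i'$ satisfies $|B(A,r_i)|\ge\Gamma|A|$. Hall's theorem therefore assigns to the vertices $z\in A_i\setminus A_i'$ pairwise disjoint subsets of $B(z,r_i)$ of size $\Gamma$. Let $f_i$ send each such subset to its vertex $z$ and fix all other vertices.

Suppose that a walk violates (1). We have $B(y_{t_1},u)\subseteq A_1$. If $B(y_{t_i},u)\subseteq A_i$, then this ball must meet $A_i'$, and hence $B(y_{t_i},r_i-u)\subseteq A_{i+1}$. For $i<m$ this implies $B(y_{t_{i+1}},u)\subseteq A_{i+1}$. For $i=m$ it gives (2). $\square$

We use two choices of the parameters, and we fix the maps once and for all for each $x$ and $\Gamma$.

- **Type I.** Here $u=r_0=0$, $t_i=2^{i-1}-1$ and $r_i=2^{i-1}$. Suppose that $x=Y_t$ is glimpsed and that a cop at $v$ then walks to $f_i(v)$. He arrives by the cops' move of turn $t+t_i+1$. So he captures the robber if $f_i(v)=Y_{t+t_i}$.
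- **Type II.** Here $u\ge1$, $m=3$, $r_0=6u$ and $(t_1,t_2,t_3)=(r_1,r_2,r_3)=(5u,8u,14u)$. Alternative (2) reads
$$|B(y_{14u},13u)|\le\Gamma^3|B(x,6u)|.\tag{6}$$

*Proof of Theorem 4.1.* Let $s=2^{\sqrt L}$, $m=\lceil\log(2sL)\rceil+1$ and $\Gamma=\lfloor(n/s)^{1/m}\rfloor\ge2^{\sqrt L}/L^{O(1)}$. Let $H$ be as in Lemma 4.3, and use the maps of Type I. Alternative (2) is impossible, since a ball of radius $2^{m-1}$ is all of $H$.

By Lemma 2.2, some set $W$ of size at most $2nL^2/\Gamma$ meets every preimage $f_i^{-1}(y)$ of size at least $\Gamma$, for all $x$, $y$ and $i$. Place $m$ teams of cops, each with one cop on every vertex of $W$. After one glimpse, team $i$ moves according to $f_i$, and one of the teams captures the robber. Now apply Lemma 4.3 with $q=1$. $\square$

### 4.3. Nested concentration

To do better, we concentrate a team on a ball around the robber, then on a much smaller ball inside it, and so on. The factors multiply. The difficulty is to find a suitable nested sequence with few glimpses.

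*Proof of Theorem 4.2.* Let $p$ be the largest power of 2 not exceeding $\lambda/10^6$, and put
$$\Lambda=\left\lfloor\tfrac1{100}\sqrt{L/p}\right\rfloor\ge10,\qquad J=p\Lambda,\qquad\gamma=2^{10\Lambda},\qquad s=2^{J/2}.$$
Then $\sqrt{pL}/200\le J\le L/10^5$. For large $n$,
$$2sL\le2^J,\qquad\gamma^p=2^{10J},\qquad\gamma^{151J}\le n^{0.151}<n/s.\tag{7}$$
Let $H$ be as in Lemma 4.3. We describe the glimpses first and the movement of the cops afterwards.

**Probes.** A *probe* started at time $t$ begins with a glimpse of $Y_t$ and an *opening* of 7 turns. It continues with *stages* $j=0,\dots,J-1$. Write $u=2^j$. Stage $j$ starts at the first multiple $\sigma$ of $u$ that is not earlier than the end of the preceding stage or opening, and it lasts $14u$ turns. C glimpses at time $\sigma$ and at the three *checkpoints* $\sigma+5u$, $\sigma+8u$ and $\sigma+14u$. The pause after stage $j$ lasts at most $2^j$ turns, so stage $j$ ends within $30\cdot2^j$ turns of the start of the probe.

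To the opening we attach the four maps of Type I with $x=Y_t$, $m=4$ and $\Gamma=\gamma^p$. The cops will be arranged so that alternative (1) for these maps results in capture. We may therefore assume that
$$|B(Y_{t+7},8)|\le\gamma^{4p}.\tag{8}$$

Let $c$ be the $i$-th checkpoint of stage $j$. We denote its time by $t(c)$ and put $u(c)=2^j$. Its *rank* $a(c)$ is the largest $a\in\{0,\dots,\log p\}$ for which the map $f_i$ of Type II, with $x=Y_\sigma$, $u=u(c)$ and $\Gamma=\gamma^{2^a}$, concentrates by $\Gamma$ on $B(Y_{t(c)},u(c))$. We call this map the *map of $c$*, and $2^{a(c)}$ the *weight* of $c$. If there is no such $a$, the rank is $-1$. C knows the rank at time $t(c)$. Finally, put
$$d(c)=\lfloor j/\Lambda\rfloor,\qquad\varphi(c)=d(c)+a(c),\qquad\psi(c)=d(c)-a(c).$$
We say that $c$ *covers* $c'$ if $\varphi(c')\le\varphi(c)$ and $\psi(c')\ge\psi(c)-3$. In this case
$$a(c')\le a(c)+3-|d(c')-d(c)|.\tag{9}$$

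**The stack.** C keeps a stack of checkpoints, initially empty, and starts a probe at time 0. At each checkpoint $c'$ he applies the first of the following rules that fits.

1. If $a(c')=\log p$, he replaces the whole stack by $c'$ and stops.
2. If $a(c')=-1$, or some member of the stack covers $c'$, he continues the probe.
3. Otherwise he removes all members $c$ with $\varphi(c)<\varphi(c')$ and pushes $c'$ on top. If the total weight of the stack is now at least $p$, he stops. If not, he abandons the probe and immediately starts a new one.

By construction, whenever $c'$ lies above $c$ in the stack,
$$\varphi(c')\le\varphi(c)\qquad\text{and}\qquad\psi(c')\le\psi(c)-4.\tag{10}$$
In particular $d(c')\le d(c)-2$, so the members of the stack have distinct stage numbers.

**Claim 1.** *Every probe is ended by rule 1 or rule 3.*

Suppose that rule 2 applies at all checkpoints of some probe. During this probe the stack is fixed and has weight less than $p$. Let $a_j<\log p$ be the largest rank in stage $j$. Alternative (1) of Lemma 4.4 fails in this stage for $\Gamma=\gamma^{2^{a_j+1}}$, so (6) holds. During the subsequent pause the robber moves at most $u$ steps, and $13u-u=6\cdot2u$. The inequalities (6) for consecutive stages can therefore be chained, starting from (8). The last ball is all of $H$, so
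$$|V(H)|\le\gamma^{4p+3\sum_j2^{a_j+1}}.$$
Stages with $a_j=-1$ contribute at most $J$ to the sum. Each value of $d$ is shared by $\Lambda$ stages. So, by (9), the other stages contribute at most
$$\sum_{c\text{ in the stack}}\Lambda\sum_{e\in\mathbb Z}2^{a(c)+4-|e|}\le48\Lambda p=48J.$$
Thus $|V(H)|\le\gamma^{151J}$, contradicting (7).

**Claim 2.** *C stops after at most $8^p$ probes, and before time $2^{3J}$.*

Read the values of $\varphi$ along the stack from bottom to top. They form a non-increasing sequence of length at most $p$, with entries in $\{0,\dots,2p-1\}$. There are $\binom{3p}{p}\le8^p$ such sequences. Rule 3 makes the sequence lexicographically larger, where an extension of a sequence counts as larger. So there are at most $8^p$ probes. Together they last at most $8^p\cdot30\cdot2^J<2^{3J}$ turns.

**Claim 3.** *If $c'$ lies above $c$ in the stack, then $t(c')-t(c)\le u(c)/3$.*

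We use induction on $u(c)$. Let $e_0,e_1,\dots$ be the checkpoints pushed directly onto $c$ up to time $t(c')$, the latest first. Each $e_i$ removed $e_{i+1}$, so $\varphi(e_i)\le\varphi(c)-i$. Together with (10) this gives $d(e_i)\le d(c)-2-i/2$. Hence
$$u(e_i)\le2^{-\Lambda(1+i/2)}u(c)\le2^{-10-5i}u(c).$$
The interval from $t(c)$ to $t(c')$ consists of two pieces for each $i$. One is the probe that ends with $e_i$, which lasts at most $30u(e_i)$ turns. The other runs from $t(e_i)$ to the last push above $e_i$ in this interval, if there is one. By induction it lasts at most $u(e_i)/3$ turns. The total is at most $31\cdot2^{-9}u(c)<u(c)/3$.

**Claim 4.** *Let $c_1,\dots,c_q$ be the final stack, from bottom to top, and let $g_1,\dots,g_q$ be their maps. Then $Y_{t(c_q)}$ has at least $\gamma^p$ preimages under $g_q\circ\dots\circ g_1$.*

Put $\delta=t(c_{i+1})-t(c_i)$. The stage of $c_{i+1}$ starts after $t(c_i)$, so both $u(c_{i+1})$ and the reach of $g_{i+1}$ are at most $\delta$. By Claim 3,
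$$g_{i+1}^{-1}\left(B(Y_{t(c_{i+1})},u(c_{i+1}))\right)\subseteq B(Y_{t(c_i)},3\delta)\subseteq B(Y_{t(c_i)},u(c_i)).$$
It follows by induction that $g_i\circ\dots\circ g_1$ concentrates by $\gamma^{2^{a(c_1)}+\dots+2^{a(c_i)}}$ on $B(Y_{t(c_i)},u(c_i))$. The final stack has weight at least $p$, which proves the claim.

**The teams.** C does not know the final stack in advance, so he provides for every possibility. A *plan* consists of a time $t<2^{3J}$, a set of stage numbers, and, for each of these numbers, an index in $\{1,2,3\}$ and a weight. The weights are powers of 2 with sum at most $2p$. The number of plans is at most
$$2^{3J}\,3^J\binom{J+2p}{J}\le2^{6J}.$$

For each of its stage numbers $j$, a plan predicts a checkpoint with the given index at time $2^j\lfloor t/2^j\rfloor$. It thereby also predicts the starting time $\sigma$ of that stage. Once $Y_\sigma$ is known, the index and the weight specify a map of Type II. By Claim 3, $t(c_i)=u(c_i)\lfloor t(c_q)/u(c_i)\rfloor$ for every $i$. So one of the plans describes the final stack correctly.

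Each plan receives a team with one cop on every vertex of a set $W$, to be chosen shortly. When a stage predicted by the plan really starts at the predicted time, C has a glimpse and computes the corresponding map $f$. If the team is idle, each of its cops walks from his current vertex $v$ to $f(v)$, arriving by the predicted checkpoint. At all other times the team stands still. Thus the team of the correct plan executes $g_1,\dots,g_q$ in order, finishing by time $t(c_q)$. In addition, for each time $t<2^{3J}$, four more teams on $W$ execute the four maps of the opening if a probe starts at time $t$.

The set $W$ must meet every preimage of a vertex that has size at least $\gamma^p$, under any opening map and under any composition that a plan can prescribe. There are at most $4n^2+2^{6J}n^{2p+1}\le n^L$ such preimages. By Lemma 2.2 and (7) we may take $|W|\le2nL^22^{-10J}$. This justifies the assumption (8), and Claim 4 shows that the robber is captured by time $t(c_q)<2^{3J}\le n$.

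There are at most $2^{7J}$ teams, so for large $n$ we have used at most $2nL^22^{-3J}\le n/s$ cops. The number of glimpses is at most $8^p(4J+1)$. By Lemma 4.3, $2n/s$ cops achieve expected capture time at most
$$3n^{8^p(4J+1)+1}\le2^{8^pL^2}\le2^{2^\lambda},$$
where the last step uses $3p+2\log L\le\lambda$. Since $\log s=\Omega(\sqrt{\lambda L})$, the proof is complete. $\square$

**Remark.** Since $c(G)\le b(G,\tau)$, the case $\lambda=\log n$ gives $c(G)\le n^{1-c_0}$ for large $n$. Theorem 4.2 thus contains a proof of the weak Meyniel conjecture by a method different from that of [3], although with a much weaker exponent.

## 5. THE TRADE-OFF BETWEEN COPS AND TIME

We now collect the consequences announced in the abstract.

**Corollary 5.1.** *As $n\to\infty$, the following hold.*

1. *For every fixed $A\ge4$, both $b(n,n^A)$ and $b(n,2^{\log^An})$ equal $n2^{-(\log n)^{1/2+o(1)}}$.*
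2. *If $3\log\log n\le\lambda\le(\log n)^{1/3}$, then $b(n,2^{2^\lambda})=n2^{-\lambda^{1/2+o(1)}\sqrt{\log n}}$.*
3. *For every fixed $\varepsilon\in(0,1)$, there is a graph $G$ with $n$ vertices and $c(G)=1$ on which $\lfloor n^{1-\varepsilon}\rfloor$ cops need expected time $2^{2^{\Omega(\sqrt{\varepsilon\log n})}}$.*
4. *For every fixed $\varepsilon\in(0,c_0]$, $\lfloor n^{1-\varepsilon}\rfloor$ cops achieve expected time $2^{n^{O(\varepsilon^2)}}$ on every connected graph with $n$ vertices.*

*Proof.* For (1), note that $b(n,\tau)$ is non-increasing in $\tau$, and use Theorem 4.1 together with Theorem 3.1 for $\lambda=A\log\log n$. In the range of (2) we have $\lambda^2\le\sqrt{\lambda\log n}$, so the statement follows from Theorems 3.1 and 4.2. For (3), take $\lambda=\sqrt{\varepsilon\log n/(2C_0)}$ in Theorem 3.1. For (4), take $\lambda=(\varepsilon/c_0)^2\log n$ in Theorem 4.2. $\square$

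## 6. CONCLUSION

Without a limit on time, invisibility costs no extra cops. With a polynomial or quasi-polynomial limit, it can raise their number from one to $n2^{-(\log n)^{1/2+o(1)}}$. Our bounds leave the following *open problems*.

1. *Can the factor $\sqrt{\log\lambda}$ be removed from Theorem 3.1?* One source of it is that a job needs about $K\log P$ releasing rounds, rather than $O(K)$.
2. *What is the exact order of $\log(n/b(n,n^A))$ for fixed $A\ge4$?* We have placed it between $(1-o(1))\sqrt{\log n}$ and $O(\sqrt{\log n\,\log\log n\,\log\log\log n})$.
3. *Is there an $\varepsilon>0$ such that $n^{1-\varepsilon}$ cops always achieve expected time $2^{n^{o(1)}}$?* Parts (3) and (4) of Corollary 5.1 are far apart.
4. *Can polynomial-time capture require $n^{1-o(1)}$ cops on graphs of bounded degree?* The graphs of Section 3 have unbounded degree.

## REFERENCES

[1] B. Awerbuch, Complexity of network synchronization, *J. ACM* 32 (1985), 804–823.

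[2] J. L. Bentley and J. B. Saxe, Decomposable searching problems I: static-to-dynamic transformation, *J. Algorithms* 1 (1980), 301–358.

[3] J. Erde, A proof of the weak Meyniel conjecture, arXiv:2611.36721 (2026).

[4] P. Frankl, Cops and robbers in graphs with large girth and Cayley graphs, *Discrete Appl. Math.* 17 (1987), 301–305.

[5] A. Frieze, M. Krivelevich and P.-S. Loh, Variations on cops and robbers, *J. Graph Theory* 69 (2012), 383–402.

[6] J. Geneson, The weak Meyniel conjecture is true, preprint (2026), as cited in [3].

[7] V. Isler, S. Kannan and S. Khanna, Randomized pursuit-evasion with local visibility, *SIAM J. Discrete Math.* 20 (2006), 26–41.

[8] V. Isler and N. Karnad, The role of information in the cop-robber game, *Theoret. Comput. Sci.* 399 (2008), 179–190.

[9] A. Kehagias, D. Mitsche and P. Prałat, Cops and invisible robbers: the cost of drunkenness, arXiv:1201.0946 (2012).

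[10] A. Kehagias, D. Mitsche and P. Prałat, The role of visibility in pursuit/evasion games, arXiv:1402.6136 (2014).

[11] L. Lu and X. Peng, On Meyniel's conjecture of the cop number, *J. Graph Theory* 71 (2012), 192–205.

[12] R. Nowakowski and P. Winkler, Vertex-to-vertex pursuit in a graph, *Discrete Math.* 43 (1983), 235–239.

[13] A. Quilliot, *Jeux et pointes fixes sur les graphes*, Thèse de 3ème cycle, Université de Paris VI, 1978.

[14] A. Scott and B. Sudakov, A bound for the cops and robbers problem, *SIAM J. Discrete Math.* 25 (2011), 1438–1442.
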